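# The Price of Simultaneous Progressing: Speedup Bounds against Wormhole Switching on Lines and Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Simultaneous Progressing Switching Protocols (SP²) of Ueter et al., a message in a network-on-chip holds either all links of its route or none. The schedulability test for SP² dominates two established tests for fixed-priority wormhole switching. We compare the protocols themselves: how much faster must an SP² network be to meet the deadlines of every flow set that fixed-priority wormhole switching, with per-flow virtual channels, actually schedules?

We consider constrained deadlines, shortest mesh routes with at most $\eta$ links and a bounded number of turns, a bounded ratio of route length to message length, and no arbitration overhead. For sporadic flows the answer is $\Theta(\log\eta/\log\log\eta)$. On a one-way line with long messages it is $(1+o(1))\ln\eta/\ln\ln\eta$. The upper bound is attained online. The lower bound holds for clairvoyant SP² schedulers and for every wormhole buffer size. Work-conserving fixed-priority SP² needs speedup $\Theta(\eta)$, even with the best priorities. For periodic flows with offsets, the best SP² scheduler needs speedup $\Theta(\log\eta)$.

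**Keywords:** Network-on-Chip, Real-Time Scheduling, Simultaneous Progressing, Speedup Factor

## I. Introduction

The cores of a many-core chip communicate through a network-on-chip (NoC). In a hard real-time system, each message has to cross this network before its deadline. A widely studied design is fixed-priority wormhole switching, in which messages are divided into flits and every link chooses its next flit independently.

This independence complicates the timing analysis. The bound of Shi and Burns [2] turned out to be optimistic, and revised analyses were given by Xiong et al. [3] and Indrusiak et al. [4]. Ueter et al. [1] responded by changing the protocol. Under their SP², a message advances on all its links together or not at all. They related fixed-priority SP² to self-suspending tasks and showed that the resulting test dominates those of [3], [4].

That result compares sufficient tests. It leaves open how much is lost by forbidding a message to advance on only a part of its route. We measure this loss by the speedup [5] needed to compensate for it.

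**Contributions:** Let routes have at most $\eta$ links. We assume constrained deadlines, shortest mesh routes with a bounded number of turns (e.g., XY routing), a bounded ratio of route length to message length, and no arbitration overhead.

- *What does the all-or-nothing rule cost?* For sporadic flow sets schedulable by fixed-priority wormhole switching, speedup $\Theta(\log\eta/\log\log\eta)$ is necessary and sufficient. On a one-way line with long messages, the leading constant is 1 (Theorems 1 and 3).
- *Is work-conserving fixed-priority arbitration a good way to realize SP²?* In the worst case it is not, since it needs speedup $\Theta(\eta)$ (Corollary 1 and Theorem 4). The lane-based scheduler introduced here is exponentially better.
- *Does the release model matter?* Yes. For periodic flows with offsets the cost is $\Theta(\log\eta)$, against wormhole switching as well as against arbitrary link-based protocols (Theorems 2 and 5).

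For sporadic flows and *arbitrary* link-based protocols, our bounds leave a gap of a factor $\log\log\eta$.

## II. System Model and Problem Definition

The routers form a two-dimensional mesh, and neighbors are joined by one link in each direction. Each router is joined to its core by an injection link and an ejection link, called *core links*. Cycle $t$ is the time interval $[t,t+1)$. A link carries at most one flit per cycle.

### A. Messages and Periodic/Sporadic Flows

A flow $f_i$ has the following parameters:

- $\Lambda_i$ is its route, consisting of an injection link, a shortest path between two distinct routers, and an ejection link. It has $\eta_i$ links, where $3\le\eta_i\le\eta$.
- $C_i$ is the maximum number of flits in a message.
- $T_i$ is its period and $D_i\le T_i$ is its relative deadline. Both are integers.

A *sporadic* flow releases messages at nonnegative integer times at least $T_i$ apart. A *periodic* flow releases them exactly $T_i$ apart, starting at a given offset. The *window* of a message lasts from its release to its deadline. As in [1], $share_j$ is the set of higher-priority flows that have a link in common with $f_j$.

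Let $U_i=C_i/T_i$, and let $E_i=C_i+\eta_i-1$ be the transmission time without contention. We assume $E_i\le\sigma C_i$ for all $i$. For instance, $\sigma=2$ suffices if $C_i\ge\eta_i$, and $\sigma$ approaches 1 for long messages.

A *track* is either a single core link or the sequence of equally directed links of one row or column. The nonempty intersections of a route with the tracks are its *segments*, and each segment is contiguous. Every route has at most $d$ segments, so $d=4$ covers XY routing.

A flow set is *on a line* if all flows travel eastwards in the same row. On a line, two flows with a common core link also have a common row link.

### B. Switching Mechanisms

*1) Wormhole switching:* Flows have distinct fixed priorities. Each flow has its own buffer of $B\in\{1,2,\dots,\infty\}$ flits in each router. Number the flits of a flow consecutively. A released flit $q$ that has not yet crossed the $p$-th link of its route is *ready* for this link in cycle $t$ if

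- it crossed link $p-1$ before cycle $t$,
- flit $q-1$ crossed link $p$ before cycle $t$, and
- flit $q-B$ crosses link $p+1$ in cycle $t$ or earlier.

Conditions on nonexistent flits or links are void. Each link transmits its ready flit of highest priority. These rules are resolved in priority order, and for each flow from its last link to its first.

*2) SP²:* In each cycle, the scheduler serves a set of pending messages with pairwise link-disjoint routes. A message of $f_i$ with $c$ flits finishes when it has been served in $c+\eta_i-1$ cycles. *Fixed-priority SP²* [1] chooses the set greedily in priority order.

### C. Problem Definition

A flow set is *schedulable* by a protocol if all deadlines are met for every release pattern. To run the network at an integer *speed* $s$, we multiply all periods, deadlines, and offsets by $s$. Sporadic releases may still occur in any cycle.

**Definition 1 (Price).** The *price* of a class of flow sets is the least $s$ with the following property. If a flow set of the class is schedulable by wormhole switching at speed 1, then at speed $s$ each of its release patterns has an SP² schedule that meets all deadlines. ∎

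We write $\ell(\eta)=\ln\eta/\ln\ln\eta$. Asymptotic statements refer to $\eta\to\infty$.

## III. Existing Results and Properties of Wormhole Switching

We first review related comparisons. We then derive one lower bound and one upper bound on wormhole delays directly from the switching rules.

### A. Summary of Existing Results

The closest work is by Adler, Rosenberg, Sitaraman, and Unger [6]. For a given set of packets with release times and deadlines on a line, they showed that buffering can increase the number of timely deliveries by a logarithmic factor and no more. Their bufferless packets hold one link at a time and never stop, and packets may be dropped. Our logarithmic bound for periodic flows is an analogue of their gap. Grouping routes by length and building hard instances recursively are standard in that setting.

Bufferless routing was studied further by Busch et al. [7] and, for NoCs, by Shpiner et al. [8]. For a single crossbar, Chuang et al. [9] showed that speedup 2 suffices to emulate output queueing.

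None of these results concerns sporadic flows. A sporadic lower bound needs a flow set that wormhole switching schedules under *all* release patterns, and this requirement changes the order of the answer. We are not aware of an earlier speedup bound for SP² relative to wormhole switching.

### B. Necessary Conditions

Let $\gamma=1$ on a line and $\gamma=4d$ otherwise. The next proof uses the familiar device of subtracting position from time (see, e.g., [10]).

**Lemma 1.** *Suppose that a sporadic flow set is schedulable by wormhole switching for some $B$. Then the flows on each link have total utilization at most 1, and every flow $f_j$ satisfies*
$$\sum_{f_i\in share_j}C_i\le\gamma\,(D_j-E_j).\tag{1}$$

*Proof.* If a link has utilization above 1, releasing at the maximum rate eventually causes a deadline miss. It is also clear that $D_j\ge E_j$.

Fix one of the four functions $\pm x\pm y$ of the router coordinates. Call a flow *increasing* if this function increases across each of its mesh links. Every flow is increasing for at least one of the four functions.

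For a mesh or ejection link $\lambda$, let $\phi(\lambda)$ be the value of the function at the router that $\lambda$ leaves. For an injection link, let it be the value at its router minus 1. Along the route of an increasing flow, $\phi$ grows by 1 per link. The *skew* of a transmission on $\lambda$ in cycle $t$ is $t-\phi(\lambda)$.

Let $P$ be a segment of $f_j$, and let $H$ be the set of increasing flows in $share_j$ that use a link of $P$. On a line, take instead $P=\Lambda_j$ and $H=share_j$, with the function $x+y$. Assume $H\ne\emptyset$. Then $\phi$ also grows by 1 per link along $P$.

Order $H$ as $g_1,\dots,g_h$ according to the first link $\lambda_z$ of $P$ that $g_z$ uses. Choose a large integer $\theta_0$, and let $\theta_z-\theta_{z-1}$ be the maximum message length of $g_z$. Release one full message of each $g_z$ so that its flits, if undisturbed, have the skews $\theta_{z-1},\dots,\theta_z-1$. All these skews differ, so the messages are indeed undisturbed. Release one full message of $f_j$ whose first flit, if undisturbed, would have skew $\theta_0$ on $P$. Release nothing else.

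The actual skew of this first flit is at least $\theta_0$ on $P$ and never decreases along $P$. On $\lambda_z$, the skews $\theta_{z-1},\dots,\theta_z-1$ are occupied. By induction, the flit crosses $\lambda_z$ with skew at least $\theta_z$. Hence
$$D_j\ge E_j+\theta_h-\theta_0=E_j+\sum_{f_i\in H}C_i .$$
On a line this is (1). Otherwise, sum over the four functions and the at most $d$ segments. ∎

### C. Progression of a Delayed Message

Under SP², a message can be blocked at one end of its route in one cycle and at the other end in the next. Under wormhole switching, the location responsible for the delay can only move a limited total distance. The proof uses the standard longest-path description of tandem queues with blocking [11] and covers every series of progressions that the switching rules can produce.

**Lemma 2.** *Under wormhole switching with any $B$, let a message of $f_j$ be released at $r$ and finish at $r+R$. Suppose that all earlier messages of $f_j$ finish by $r$. Then there are cycles $t_1<\dots<t_n$ in $[r,r+R)$ and positions $p_1,\dots,p_n$ on $\Lambda_j$ such that link $p_z$ carries a higher-priority flit in cycle $t_z$, and*
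$$n\ge R-E_j,\qquad \sum_{z<n}|p_{z+1}-p_z|\le 2E_j .$$

*Proof.* Let the message have $c$ flits, and let $x(q,p)$ be the cycle in which its $q$-th flit crosses link $p$. The flit becomes ready for this link in cycle
$$\rho(q,p)=\max\{r,\ x(q,p-1)+1,\ x(q-1,p)+1,\ x(q-B,p+1)\},$$
where terms outside the message or the route are omitted. In every cycle of the *waiting interval* $[\rho(q,p),x(q,p))$, link $p$ carries a higher-priority flit.

Start at $(c,\eta_j)$ and repeatedly move to a pair whose term attains the maximum. Such a pair exists everywhere except at $(1,1)$, where $\rho=r$. The pairs decrease lexicographically, so we reach $(1,1)$.

Let $n_1,n_2,n_3$ count the moves to $(q,p-1)$, $(q-1,p)$, and $(q-B,p+1)$, respectively. These moves reduce $q+p$ by $1$, $1$, and $B-1\ge0$. Thus $n_1+n_2\le c+\eta_j-2\le E_j-1$. Also $n_3\le n_1$, so the position changes at most $2E_j$ times, by one link each time.

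The waiting intervals of the visited pairs are disjoint and occur in reverse time order. By telescoping, their total length is $R-1-n_1-n_2\ge R-E_j$. List their cycles in time order, each with the position of its pair. ∎

## IV. Lane-Based Simultaneous Progressing

Our scheduler resolves some conflicts by priority and the remaining ones by time sharing. A static partition determines which conflicts are of which kind.

**Definition 2 (Lanes).** A *lane assignment* partitions the segments on each track into *lanes*. On a line, only the row segments are assigned. The assignment has *width* at most $L$ if each link is used by segments of at most $L$ lanes. Two flows are *rivals* if they have intersecting segments in the same lane. ∎

### A. The Lane Scheduler

Let $L$ be the width. Time is divided into *frames* of $Q$ cycles, where $Q=L$ on a line and $Q=2d(L-1)+1$ otherwise. At the start of each frame, the scheduler does the following:

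1. It scans the flows in priority order. It selects the oldest pending message of a flow unless a message of a rival has already been selected.
2. It colors the selected messages with $Q$ colors so that messages with a common link have different colors.
3. It serves the messages of color $c$ in the $c$-th cycle of the frame.

**Lemma 3.** *The coloring in Step 2 exists and can be found greedily.*

*Proof.* Each link is used by at most one selected message per lane, and hence by at most $L$ selected messages. On a line, the conflicts form an interval graph, so $L$ colors suffice.

In general we use the argument of Gyárfás [12]. If two segments intersect, one contains the first link of the other. Any $n$ selected messages therefore form at most $d(L-1)n$ conflicting pairs, and one of them has at most $2d(L-1)$ conflicts with the others. Color the others recursively and this message last. ∎

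The result is an online SP² schedule. With one lane per track we have $Q=1$, and the scheduler is fixed-priority SP².

### B. Construction of the Lanes

We need few lanes per link and little utilization among rivals. The *weight* of a segment is the utilization of its flow.

Fix an integer $b\ge2$ and number the links of a track consecutively. A segment is in *band* $\beta$ if its length lies in $[b^\beta,b^{\beta+1})$. It then contains a link whose number is a multiple of $b^\beta$, and the first such link is its *pivot*. A *group* consists of the segments with the same band and the same pivot.

**Lemma 4.** *Suppose that every link of a track has total weight at most 1. For each $\delta>0$, the segments on this track can be partitioned into lanes such that*

1. *each link is used by at most $1+\log_b\eta+2/\delta$ lanes, and*
2. *for each segment, the other segments of its lane that intersect it have total weight at most $3b\delta$.*

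*Proof.* Give each segment of weight at least $\delta$ a lane of its own, and remove it from its group.

For a group $g$, let $u_g(\lambda)$ be the weight of its segments that contain link $\lambda$. The *depth* of $I\in g$ is $\min_{\lambda\in I}u_g(\lambda)$.

The segments of $g$ with depth at most $y$ have total weight at most $2y$. Indeed, each of them contains the pivot and a link with $u_g\le y$. It therefore contains the nearest such link at or before the pivot, or the nearest such link at or after it.

Sort $g$ by nondecreasing depth, and let $W(I)$ be the total weight up to and including $I$. By the previous paragraph,
$$W(I)\le 2u_g(\lambda)\qquad\text{for all }\lambda\in I.\tag{2}$$
Let $z=\lfloor W(I)/\delta\rfloor$. If $z=0$, put $I$ into a *common lane* shared by its entire band. Otherwise, put it into the lane $(g,z)$.

There are at most $1+\log_b\eta$ common lanes. By (2), at most $2u_g(\lambda)/\delta$ lanes $(g,z)$ of a group $g$ use link $\lambda$. Each single-segment lane created at the start that uses $\lambda$ contributes weight at least $\delta$ to it. Since the total weight on $\lambda$ is at most 1, the first claim follows.

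A lane $(g,z)$ has weight less than $2\delta$, because its first segment and all its remaining segments together each weigh less than $\delta$. Now let $I$ be in the common lane of band $\beta$. The segments of this band that intersect $I$ lie within fewer than $3b^{\beta+1}$ consecutive links, so they belong to at most $3b$ groups. Each group contributes less than $\delta$ to the common lane. This proves the second claim. ∎

## V. Scheduling Analysis

**Lemma 5.** *Let a sporadic flow set satisfy (1), and let the rivals of each flow have total utilization at most $u$. For $0<\varepsilon<1$, the lane scheduler with the same priorities meets all deadlines at every speed*
$$s\ge Q\sigma\left(\frac{\gamma}{1-\varepsilon}+\frac{u}{\varepsilon}\right).\tag{3}$$

*Proof.* We show that each message of $f_j$ finishes within $w=(1-\varepsilon)sD_j$ time units. We use induction on priority and then on release time.

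Suppose that a message released at $r$ is unfinished at $r+w$. The interval $[r,r+w]$ contains more than $w/Q-2$ complete frames. Each of them selects this message or a message of a higher-priority rival.

Suppose that $n\ge2$ messages of such a rival $f_i$ are selected in these frames. By induction, the first was released after $r-(1-\varepsilon)sT_i$. The last was released by $r+w$. Therefore
$$w\ge(n-2+\varepsilon)sT_i\ge(n-1)\varepsilon sT_i .$$
So at most $1+w/(\varepsilon sT_i)$ messages of $f_i$ are selected, each at most $\sigma C_i$ times. Counting frames gives
$$\frac wQ<E_j+2+\sigma\sum_{f_i\in share_j}C_i+\frac{\sigma uw}{\varepsilon s}.$$
Since $\eta_j\ge3$, we have $E_j+2\le\sigma(C_j+2)\le\gamma\sigma E_j$. With (1), the right-hand side is at most $\gamma\sigma D_j+\sigma u(1-\varepsilon)D_j/\varepsilon$. Dividing by $(1-\varepsilon)D_j$ contradicts (3). ∎

**Theorem 1.** *Let a sporadic flow set be schedulable by wormhole switching for some $B$. Then it is schedulable by a lane scheduler at speed $O(d^2\sigma\,\ell(\eta))$. On a line, speed $(1+o(1))\,\sigma\,\ell(\eta)$ suffices.*

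*Proof.* Lemma 1 supplies (1) and the hypothesis of Lemma 4. We construct the lanes by Lemma 4 and apply Lemma 5.

In general, take $b=\lceil\sqrt{\ln\eta}\,\rceil$, $\delta=1/b$, and $\varepsilon=1/2$. Then $L=O(\ell(\eta))$, $Q\le2dL$, $u\le3d$, and $\gamma\le4d$.

On a line, take $\varepsilon=1/\ln\ln\eta$, $b=\lceil\varepsilon^4\ln\eta\rceil$, and $\delta=\varepsilon^2/(3b)$, for large $\eta$. Then $u\le\varepsilon^2$ and
$$Q\le1+\log_b\eta+6b/\varepsilon^2=(1+o(1))\,\ell(\eta).$$
The bracket in (3) is at most $1/(1-\varepsilon)+\varepsilon=1+o(1)$. ∎

**Corollary 1.** *Under the hypothesis of Theorem 1, fixed-priority SP² meets all deadlines at speed $\lceil10\sigma\eta\rceil$.*

*Proof.* Use one lane per track. Apply Lemma 5 with $Q=1$, $u=\eta$, $\gamma\le4\eta$, and $\varepsilon=1/2$. ∎

The next bound uses only the demand on individual links, in the sense of [13]. It therefore holds against every switching protocol.

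**Theorem 2.** *Let a periodic or sporadic flow set be schedulable on its routes at speed 1 by any protocol, possibly clairvoyant and with unbounded buffers. Then it is schedulable by a lane scheduler at speed $O(d^2\sigma\log\eta)$.*

*Proof.* Take $b=2$, make every group a lane, and give higher priority to shorter relative deadlines. The segments of band $\beta$ through a given link lie within fewer than $2^{\beta+2}$ consecutive links, so they have at most four pivots. Hence $L\le4(1+\log_2\eta)$.

We again use induction on priority and release time. Suppose that a message of $f_j$ released at $r$ misses its deadline at speed $s$. More than $sD_j/Q-2$ frames within its window select this message or a message of a higher-priority rival. All these messages use one of the at most $d$ pivots of $f_j$. By induction and the priority order, their windows lie in $[r-sD_j,\,r+2sD_j]$.

For each pivot, the maximum lengths of the messages that use it sum to at most $3D_j$. Otherwise, some release pattern at speed 1 would require more than $3D_j$ flits to cross the pivot within $3D_j$ cycles. For periodic flows this is the given pattern, and for sporadic flows it is the synchronous pattern at the maximum rate.

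Thus $sD_j/Q-2<3d\sigma D_j$, which is impossible for $s\ge Q(3d\sigma+2)$. ∎

## VI. Analytical Limits of SP²

All our lower bounds use one construction on a line. They therefore also apply to XY routing in any sufficiently wide mesh.

Fix integers $a\ge9$, $m\ge2$, and $k\ge1$, and put
$$M=m(a+9)^2,\qquad N_i=3M^{i-1},\qquad \Delta_i=(a+9)N_i .$$

**Definition 3 (Blocks).** A *level-1 block* is one row link. A *level-$(i+1)$ block* consists of $N_{i+1}-2$ consecutive row links. It contains $m$ level-$i$ blocks and at least one further link at each end. Consecutive level-$i$ blocks within it are separated by a *level-$i$ spacer* of $a\Delta_i$ links. ∎

These parts fit, since $m(N_i-2)+(m-1)a\Delta_i+2\le MN_i-2$. The network consists of one level-$k$ block.

A *level-$i$ flow* traverses exactly one level-$i$ block. Including its core links, it has $N_i$ links. Its maximum message length is $aN_i$ and its deadline is $\Delta_i$, so $\sigma=1+1/a$ is admissible. Under wormhole switching, lower levels have higher priority, and ties are broken arbitrarily. Flows of different blocks have no common core link.

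The next lemma shows that the spacers prevent the delays caused by different sub-blocks from adding up.

**Lemma 6.** *Consider a wormhole schedule of finitely many messages, with any $B$. Let a level-$h$ message be released at $r$, when its flow has no earlier unfinished message. Let $J\subseteq\{1,\dots,h-1\}$ and $\kappa\ge\max\{1,a|J|\}$. Suppose that each higher-priority transmission on its route from time $r$ on can be charged to a sub-block such that*

- *the sub-block contains the link used and has a level in $J$, and*
- *the transmissions charged to any one level-$i$ block lie in intervals of length $\Delta_i$ whose starts are at least $\kappa\Delta_i$ apart.*

*Then the message finishes by $r+\Delta_h$.*

*Proof.* Let $R$ be its response time, and let $E\le(a+1)N_h$ be the contention-free transmission time of its flow. Take the cycles $t_z$ and positions $p_z$ from Lemma 2. Join the positions by unit steps to obtain a walk with at most $2E$ steps.

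Let $X_i$ count how often the walk enters a level-$i$ spacer at one end and next leaves it at the other end. Spacers are disjoint, so
$$\sum_i a\Delta_iX_i\le2E.\tag{4}$$

Fix $i\in J$ and list the cycles $t_z$ charged to level-$i$ blocks in time order. Split the list into maximal *runs* charged to the same block.

Among any $\kappa\Delta_i$ consecutive cycles, at most $\Delta_i$ are charged to one block. A run that spans $y$ cycles therefore has at most $y/\kappa+\Delta_i$ elements. The spans of the runs are disjoint and total at most $R$.

Between consecutive runs, the walk moves to another level-$i$ block and so crosses a spacer of level at least $i$. Hence there are at most $1+\sum_{i'\ge i}X_{i'}$ runs.

We have $\sum_{i\le i'}\Delta_i\le2\Delta_{i'}$ and $\sum_{i<h}\Delta_i\le N_h$. Summing over $J$ and using (4) gives
$$R-E\le\frac{|J|R}{\kappa}+N_h+2\sum_{i'}\Delta_{i'}X_{i'}\le\frac Ra+N_h+\frac{4E}{a}.$$
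Thus $(1-1/a)R\le(a+7)N_h$. Since $a(a+7)\le(a-1)(a+9)$ for $a\ge9$, we obtain $R\le\Delta_h$. ∎

Let $\mathbf F(a,k,m)$ contain one sporadic flow for each block, with period $ak\Delta_i$ at level $i$.

**Lemma 7.** *For every $B$, the flow set $\mathbf F(a,k,m)$ is schedulable by wormhole switching at speed 1.*

*Proof.* We use induction on the level and then on the release time, for all release patterns at once. Consider a level-$h$ message. Delete all messages released at or after its deadline, which does not change the schedule before that time.

By induction, earlier messages of its flow have finished by its release, and lower-level messages are transmitted only within their windows. Charge each lower-level transmission on its route to the block of the transmitting flow. Lemma 6 applies with $J=\{1,\dots,h-1\}$ and $\kappa=ak$. ∎

**Definition 4 (Nested Pattern).** The level-$k$ block receives the window $[0,\Delta_k)$. Each window of a level-$(i+1)$ block is cut into $M$ windows of length $\Delta_i$. These are dealt to its $m$ level-$i$ blocks in round-robin order, starting with the first. Each window carries one full message across its block. At speed $s$, all times are multiplied by $s$. ∎

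Since $m$ divides $M$, the windows of any one block of level $i<k$ start at times that are congruent modulo $m\Delta_i$. The pattern is therefore legal for $\mathbf F(a,k,m)$ when $m\ge ak$.

**Lemma 8.** *If an SP² schedule meets all deadlines of the nested pattern at speed $s$, then $s\ge ka/(a+9)$.*

*Proof.* At any time, the open windows belong to a chain of nested blocks. These blocks have a common link, so at most one message is served per cycle. Level $i$ has $\Delta_k/\Delta_i$ messages, and each needs at least $aN_i$ cycles. Hence
$$s\Delta_k\ge\sum_{i=1}^k\frac{\Delta_k}{\Delta_i}\,aN_i=\frac{ka}{a+9}\,\Delta_k .\qquad∎$$

This count charges only one cycle per flit. The loss therefore does not come from the $\eta_i-1$ extra cycles for which SP² reserves a route.

**Theorem 3.** *For all large $\eta$, there is a sporadic flow set on a line, with routes of at most $\eta$ links and $\sigma\le1+1/\ln\ln\eta$, such that*

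1. *wormhole switching schedules it at speed 1 for every $B$, and*
2. *every SP² scheduler, even a clairvoyant one, needs speed at least $(1-o(1))\,\ell(\eta)$.*

*Proof.* Take $\mathbf F(a,k,ak)$ with
$$a=\max\{9,\lceil\ln\ln\eta\rceil\},\qquad k=\left\lfloor\frac{\ln(\eta/3)}{\ln\big(a(a+9)^2\ln\eta\big)}\right\rfloor .$$
Since $k\le\ln\eta$, we have $M\le a(a+9)^2\ln\eta$ and thus $N_k\le\eta$. Moreover, $k=(1-o(1))\ell(\eta)$ and $a/(a+9)\to1$. Apply Lemmas 7 and 8. ∎

Theorems 1 and 3 give the main result.

**Corollary 2.** *For fixed $d\ge3$, fixed $\sigma>1$, and every $B$, the price of sporadic flow sets is $\Theta(\log\eta/\log\log\eta)$. On a line with $\sigma=1+1/\ln\ln\eta$, it is $(1+o(1))\ln\eta/\ln\ln\eta$.*

Two levels already show that the linear dependence on $\eta$ in Corollary 1 is unavoidable.

**Theorem 4.** *Fix $\sigma>1$. There are sporadic flow sets on a line that wormhole switching schedules at speed 1 for every $B$, but for which fixed-priority SP² needs speed $\Omega(\eta)$ under every priority order.*

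*Proof.* Let $a=\max\{9,\lceil1/(\sigma-1)\rceil\}$ and $m=\lfloor\eta/(3(a+9)^2)\rfloor$. By Lemma 7, wormhole switching schedules $\mathbf F(a,2,m)$. This set has one long flow and $m$ mutually disjoint short flows. Each short flow has $3a$ flits and period $6a(a+9)$.

Suppose that SP² ranks the long flow above some short flow. Release only these two, at the same time. The short message can meet its deadline only if $s\Delta_1\ge aN_2$, so $s\ge m$.

Otherwise, the long flow has the lowest priority. If $s\le m/(2(a+9))$, the short flows may release full messages in round-robin order, one every $3a+2$ cycles. Each is served for $3a+2$ consecutive cycles, so the long flow is never served.

In both cases, schedulability requires $s>m/(2(a+9))=\Omega(\eta)$. ∎

The sporadic construction needs $m\ge ak$, because all sub-blocks may be active at any time. With fixed offsets, a constant $m$ suffices.

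**Theorem 5.** *For fixed $d\ge3$, fixed $\sigma>1$, and every $B$, the price of periodic flow sets with offsets is $\Theta(\log\eta)$.*

*Proof.* The upper bound is Theorem 2. For the lower bound, let $m=a=\max\{9,\lceil1/(\sigma-1)\rceil\}$, and take the largest $k$ with $N_k\le\eta$. Then $k=\Theta(\log\eta)$.

Turn each window of the nested pattern into a separate periodic flow on its block, with period $\Delta_k$ and with the start of the window as its offset. By Lemma 8, SP² needs speed at least $k/2$.

It remains to show that wormhole switching meets all deadlines. We use induction on level and release time, for all subsets of the messages at once. Consider a level-$h$ message and delete the messages released at or after its deadline. All other messages of its own block have finished by its release. For $h=1$, it is therefore undisturbed.

For $h>1$, charge each lower-level transmission on its route to the level-$(h-1)$ block in which it occurs. By induction, the transmission lies in the window of its message, and hence in a window of that block. The windows of that block start at least $a\Delta_{h-1}$ apart. Lemma 6 applies with $J=\{h-1\}$ and $\kappa=a$. ∎

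## VII. Implementation Considerations

The lanes are computed offline in polynomial time from the routes and utilizations. At run time, the scheduler makes one priority scan and one greedy coloring per frame. Like fixed-priority SP², it requires network-wide arbitration, whose hardware cost is outside our model.

Our wormhole rules allow a buffer slot to be refilled in the cycle in which it is vacated, as happens under SP². If the slot becomes available one cycle later, all results still hold for $B\ge2$. Undisturbed messages move as before, so Lemma 1 is unchanged. In Lemma 2, the third kind of move then takes one cycle, but it also reduces $q+p$ by at least 1, so $n_1+n_2+n_3\le E_j-1$.

The constants in the block construction are large. Our lower bounds describe worst-case scaling and do not predict the loss on a small mesh.

## VIII. Conclusion

We determined the speedup that SP² needs to match fixed-priority wormhole switching, for constrained deadlines, shortest mesh routes with boundedly many turns, and a bounded ratio of route length to message length. It is $\Theta(\log\eta/\log\log\eta)$ for sporadic flows and $\Theta(\log\eta)$ for periodic flows with offsets. Thus no constant speedup compensates for the all-or-nothing rule. However, most of the $\Theta(\eta)$ loss of fixed-priority SP² on sporadic flows is caused by its arbitration, and lanes remove that part.

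One case remains open. If a sporadic flow set is only known to be schedulable by some link-based protocol, Theorems 2 and 3 place the required speedup between $\Omega(\log\eta/\log\log\eta)$ and $O(\log\eta)$. The proof of Theorem 1 does not extend to this case, because condition (1) relies on fixed priorities.

## References

[1] N. Ueter, G. von der Brüggen, J.-J. Chen, T. Mitra, and V. Venkataramani. Simultaneous progressing switching protocols for timing predictable real-time network-on-chips. arXiv:1909.09457, 2019.

[2] Z. Shi and A. Burns. Real-time communication analysis for on-chip networks with wormhole switching. In *NOCS*, 2008.

[3] Q. Xiong, F. Wu, Z. Lu, and C. Xie. Extending real-time analysis for wormhole NoCs. *IEEE Transactions on Computers*, 2017.

[4] L. S. Indrusiak, A. Burns, and B. Nikolić. Buffer-aware bounds to multi-point progressive blocking in priority-preemptive NoCs. In *DATE*, 2018.

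[5] B. Kalyanasundaram and K. Pruhs. Speed is as powerful as clairvoyance. *Journal of the ACM*, 2000.

[6] M. Adler, A. L. Rosenberg, R. K. Sitaraman, and W. Unger. Scheduling time-constrained communication in linear networks. *Theory of Computing Systems*, 2002.

[7] C. Busch, M. Magdon-Ismail, M. Mavronicolas, and P. Spirakis. Direct routing: Algorithms and complexity. In *ESA*, 2004.

[8] A. Shpiner, E. Kantor, P. Li, I. Cidon, and I. Keslassy. On the capacity of bufferless networks-on-chip. In *Allerton Conference*, 2012.

[9] S.-T. Chuang, A. Goel, N. McKeown, and B. Prabhakar. Matching output queueing with a combined input/output-queued switch. *IEEE Journal on Selected Areas in Communications*, 1999.

[10] G. Even, M. Medina, and A. Rosén. A constant approximation algorithm for scheduling packets on line networks. arXiv:1602.06174, 2016.

[11] J. B. Martin. Large tandem queueing networks with blocking. *Queueing Systems*, 2002.

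[12] A. Gyárfás. On the chromatic number of multiple interval graphs and overlap graphs. *Discrete Mathematics*, 1985.

[13] S. K. Baruah, A. K. Mok, and L. E. Rosier. Preemptively scheduling hard-real-time sporadic tasks on one processor. In *RTSS*, 1990.
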